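# A SHORT PROOF OF THE FIRST ORDER OPTIMALITY CONDITIONS FOR A GENERALIZED BOUSSINESQ MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldrini, Fernández-Cara and Rojas-Medar used the Dubovitskii–Milyutin formalism to derive an optimality system for the control, by a heat source, of a two- or three-dimensional incompressible flow with temperature dependent viscosity. We reprove their theorem, with some signs and a missing buoyancy term corrected. The proof consists of one linear existence result, one Gronwall estimate and an exact formula for the increment of the cost. We assume that the controls having a strong state form a convex dense subset of the admissible set. This is weaker than the original hypothesis, and we verify it for small data.

**Key words.** optimal control, Boussinesq model, temperature dependent viscosity, adjoint system.

**AMS subject classifications.** 49K20, 49J20, 76D03

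## 1. Introduction.

This paper concerns the steering of a viscous, heat conducting fluid by a distributed heat source. Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded domain, let $0<T<\infty$, and put $Q=(0,T)\times\Omega$. The velocity $u$, the pressure $p$ and the temperature $\theta$ respond to the control $v$ through

$$
\begin{cases}
u_t-\operatorname{div}(\nu(\theta)\nabla u)+u\cdot\nabla u-\alpha\theta g+\nabla p=h,\quad \operatorname{div}u=0&\text{in }Q,\\
\theta_t-k\Delta\theta+u\cdot\nabla\theta=f+v&\text{in }Q,\\
u=0,\quad\theta=0&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad\theta(0)=\theta_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Here $\nu$ is the viscosity, $k$ the conductivity, $\alpha>0$ the expansion coefficient, and $g,h,f$ are given fields. Given measurable sets $\omega_u,\omega_\theta\subset\Omega$, targets $u_d,\theta_d$, and weights $\alpha_1,\alpha_2\ge0$, $\mu>0$, one minimizes

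$$
J(u,\theta,v)=\frac{\alpha_1}2\int_0^T\!\!\int_{\omega_u}|u-u_d|^2+\frac{\alpha_2}2\int_0^T\!\!\int_{\omega_\theta}|\theta-\theta_d|^2+\frac\mu2\int_Q|v|^2 .\tag{1.2}
$$

The adjoint system and minimum principle for this problem are due to Boldrini, Fernández-Cara and Rojas-Medar [3, Theorem 4.1]. Our objective is a simpler proof. Their work was published as [4]; all numbers and corrections below refer to the preprint [3].

The argument in [3] first shows that the state equations define a $C^1$ map between spaces of strong solutions. It then proves that the derivative is onto, by Galerkin estimates up to third order. Finally it identifies three cones and their duals, using Lyusternik's theorem, and applies the Dubovitskii–Milyutin theorem. A second Galerkin construction gives the regularity of the adjoint state.

We need none of these steps. We solve the adjoint system directly, by the theorem of J.-L. Lions, and test it with the difference of two states. If $\zeta$ is the adjoint temperature, this gives

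$$
J(\bar u,\bar\theta,\bar v)-J(u,\theta,v)=\int_Q(\mu v-\zeta)(\bar v-v)+O\big(\|\bar v-v\|_{L^2(Q)}^2\big),
$$

and the minimum principle follows at once. The linearized system is not solved, and the solution map is not differentiated.

The main difficulty is the term $(\nu(\bar\theta)-\nu(\theta))\nabla u$, which the usual $L^2$ estimate for the difference does not control when $N=3$. We measure $\bar\theta-\theta$ in $L^4(\Omega)$ instead. Transport by $\bar u$ then drops out, so no bound on the comparison state is required. The same norm controls the remainder above.

The general devices are known. Increment formulas go back to Rozonoer [9]. Ito, Kunisch and Peichl [5] use an adjoint state to avoid differentiating the state; see also Sturm [11]. Ahmad Ali, Deckelnick and Hinze [1] use an exact expansion of the cost for semilinear elliptic problems. Estimating a difference by norms of only one solution is the idea of weak–strong uniqueness [10], and testing with a power of the unknown is classical. Our treatment of the pressure comes from Lorca and Boldrini [8, Lemma 3.4]. For the control of Boussinesq flows with constant viscosity, see [2] and [6].

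The proof of the theorem ends with Section 4. The last section examines the hypothesis on the existence of states. We show that the form used in [3] is too strong to hold, while ours holds for small data.

## 2. Preliminaries and Hypotheses.

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $(\cdot,\cdot)$ for the product of $L^2(\Omega)$. The norm and product of $L^2(Q)$ are $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$. We abbreviate $L^r(0,T;E)$ to $L^r(E)$.

Let $H$ and $V$ be the closures in $L^2$ and $H_0^1$ of the divergence free test fields. Let $P$ be the Helmholtz projection and $A=-P\Delta$ the Stokes operator. Then $D(A)=V\cap H^2$ and $\|q\|_{H^2}\le C\|Aq\|_2$; see [12]. We use freely the compact embedding $H^1\subset L^4$, the embedding $W^{1,4}\subset L^\infty$, and

$$
(b\cdot\nabla\xi,\eta)=-(b\cdot\nabla\eta,\xi)\qquad(b\in V,\ \xi,\eta\in H_0^1).\tag{2.1}
$$

The next result is standard; see [7, Chapter 3].

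**Proposition 2.1 (J.-L. Lions).** *Let $\mathcal V\subset\mathcal H\subset\mathcal V'$ be a Gelfand triple of separable Hilbert spaces. Let the operators $\mathcal B(t):\mathcal V\to\mathcal V'$ be uniformly bounded and weakly measurable in $t$. Suppose that, for some $c>0$,*

$$
\langle\mathcal B(t)y,y\rangle\ge c\|y\|_{\mathcal V}^2-C\|y\|_{\mathcal H}^2 .\tag{2.2}
$$

*Then, for each $F\in L^2(\mathcal V')$, there is a unique $y\in L^2(\mathcal V)\cap C([0,T];\mathcal H)$ with $y_t\in L^2(\mathcal V')$ such that $-y_t+\mathcal By=F$ and $y(T)=0$.*

We check (2.2) with the following form of Ehrling's lemma.

**Proposition 2.2.** *Inequality (2.2) holds if $\mathcal B=\mathcal B_0+\mathcal B_1$, where*

$$
\langle\mathcal B_0(t)y,y\rangle\ge c_0\|y\|_{\mathcal V}^2,\qquad\|\mathcal B_1(t)y\|_{\mathcal V'}\le C\|Ky\|,
$$

*with $c_0>0$ and $K$ a compact linear map from $\mathcal V$ into a Banach space.*

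*Proof.* By Young's inequality, it suffices to have $\|Ky\|\le\varepsilon\|y\|_{\mathcal V}+C_\varepsilon\|y\|_{\mathcal H}$ for every $\varepsilon>0$. If this failed, there would be $y_n$ with $\|y_n\|_{\mathcal V}=1$ and $\|Ky_n\|>\varepsilon+n\|y_n\|_{\mathcal H}$. Then $y_n\to0$ in $\mathcal H$, hence weakly in $\mathcal V$. Thus $Ky_n\to0$, a contradiction. □

### 2.1. Technical Hypotheses.

The spaces $W_u,\Theta,W_c$ and the admissible set $\mathcal U$ are defined in Section 3.

- **(H1)** $\Omega$ is of class $C^4$.
- **(H2)** $k>0$ is constant.
- **(H3)** $\nu\in C_b^2(\mathbb R)$ and $0<\nu_0<\nu<\nu_1$.
- **(H4)** $g\in L^\infty(L^3)$.
- **(H5)** $\delta>0$ is such that the set $\mathcal U_\Theta$ of admissible controls having a state in $W_u\times\Theta$ is convex and dense in $\mathcal U$ for the norm of $L^2(Q)$.
- **(H6)** $u_0\in V$ and $\|u_0\|_V\le\delta$.
- **(H7)** $\theta_0\in H_0^1\cap H^2$ and $\|\theta_0\|_{H^2}\le\delta$.
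- **(H8)** $\|h\|_Q\le\delta$.
- **(H9)** $\|f\|_{W_c}\le\delta/2$.
- **(H10)** $u_d\in L^2(L^2(\omega_u))$ and $\theta_d\in L^2(L^2(\omega_\theta))$.

Only (H5) differs from [3]. There, $\delta$ is required to give every admissible control a state, with uniform estimates. That means $\mathcal U_\Theta=\mathcal U$, which implies (H5).

## 3. Setting of the Problem.

Consider the following spaces, with their natural norms:

$$
\begin{aligned}
W_u&=\{w\in L^\infty(V)\cap L^2(H^2):\ w_t\in L^2(Q)\},\\
W_\theta&=\{\phi\in L^\infty(H_0^1\cap H^2)\cap L^2(H^3):\ \phi_t\in L^\infty(L^2)\cap L^2(H^1)\},\\
Z&=\{\phi\in L^\infty(W_0^{1,4})\cap L^2(H^2):\ \phi_t\in L^2(Q)\}\supset W_\theta,\\
W_c&=\{v\in L^\infty(L^2):\ \nabla v\in L^2(Q)\}.
\end{aligned}
$$

The admissible set is

$$
\mathcal U=\{v\in W_c:\ \|v\|_{W_c}:=\|v\|_{L^\infty(L^2)}+\|\nabla v\|_Q\le\delta/2\}.
$$

A *state* for $v$ is a pair $(u,\theta)\in W_u\times Z$ solving (1.1), the pressure being eliminated by $P$. Fix $\Theta=W_\theta$, as in [3], or $\Theta=Z$. The problem is

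$$
\text{minimize }J(u,\theta,v)\text{ over all }v\in\mathcal U\text{ and all states }(u,\theta)\in W_u\times\Theta\text{ for }v.\tag{3.1}
$$

To define solutions by transposition, fix a state $(u,\theta)$. Let $X$ consist of the pairs $(w,\phi)$ that vanish at $t=0$ and satisfy

$$
w\in L^2(V),\quad w_t\in L^2(V'),\quad\phi\in L^2(H^2\cap H_0^1),\quad\phi_t\in L^2(Q).
$$

It contains every element of $W_u\times Z$ that vanishes at $t=0$. On $X$ define

$$
\begin{aligned}
L_1(w,\phi)&=w_t-\operatorname{div}\big(\nu(\theta)\nabla w+\nu'(\theta)\phi\nabla u\big)+u\cdot\nabla w+w\cdot\nabla u-\alpha\phi g\ \in L^2(V'),\\
L_2(w,\phi)&=\phi_t-k\Delta\phi+u\cdot\nabla\phi+w\cdot\nabla\theta\ \in L^2(Q),\\
j(w,\phi)&=\alpha_1\big((u-u_d)\chi_{\omega_u},w\big)_Q+\alpha_2\big((\theta-\theta_d)\chi_{\omega_\theta},\phi\big)_Q .
\end{aligned}
$$

A pair $(q,\zeta)\in L^2(H)\times L^2(Q)$ solves the adjoint system *by transposition* if

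$$
(q,\psi_1)_Q+(\zeta,\psi_2)_Q=-j(w,\phi)
$$

whenever $(w,\phi)\in X$, $L_1(w,\phi)=\psi_1\in L^2(H)$ and $L_2(w,\phi)=\psi_2$.

## 4. First Order Optimality Conditions and Minimum Principle.

**Theorem 4.1.** *Assume (H1)–(H10), and let $(u,\theta,v)$ be a solution of (3.1). Then (1.1) holds, and there is a unique pair $(q,\zeta)$ with*

$$
\begin{aligned}
&q\in C([0,T];V)\cap L^2(D(A)),&&q_t\in L^2(H),\\
&\zeta\in C([0,T];L^2)\cap L^2(H_0^1),&&\zeta_t\in L^2(H^{-1}),
\end{aligned}\tag{4.1}
$$

*that solves the adjoint system*

$$
\begin{cases}
-q_t+P\big[-\operatorname{div}(\nu(\theta)\nabla q)-u\cdot\nabla q+(\nabla u)^{\mathsf T}q+\zeta\nabla\theta\big]=-\alpha_1P\big[(u-u_d)\chi_{\omega_u}\big],\\
-\zeta_t-k\Delta\zeta-u\cdot\nabla\zeta+\nu'(\theta)\nabla u:\nabla q-\alpha g\cdot q=-\alpha_2(\theta-\theta_d)\chi_{\omega_\theta},\\
q(T)=0,\quad\zeta(T)=0,
\end{cases}\tag{4.2}
$$

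*where $((\nabla u)^{\mathsf T}q)_i=\sum_lq_l\,\partial_iu_l$. This pair is also a solution by transposition, and*

$$
(-\zeta+\mu v,\ \bar v-v)_Q\ge0\qquad\forall\,\bar v\in\mathcal U.\tag{4.3}
$$

**Remark 4.1.** This is [3, Theorem 4.1] together with the regularity in [3, Lemma 4.7], after three corrections.

1. The minimum principle is printed there with $\le$. The support functional from which it is derived gives $\ge$.
2. The buoyancy term appears in the derivative [3, (4.3)] but is dropped afterwards. Hence $-\alpha g\cdot q$ is missing from the printed adjoint system.
3. The minus sign printed before $P$, in the state and adjoint equations, belongs to the diffusion term alone.

Also, [3] writes $-(\nabla q)^{\mathsf T}u-\theta\nabla\zeta$ for our $(\nabla u)^{\mathsf T}q+\zeta\nabla\theta$. The difference is $\nabla(u\cdot q+\theta\zeta)$, which $P$ annihilates.

The proof uses three lemmas. In them, $(u,\theta)$ is a fixed state for a control $v$. Constants may depend on this state and on the data, but not on the comparison triple $(\bar u,\bar\theta,\bar v)$. Note that $\|\nabla u\|_2$, $\|u\|_4$, $\|\nabla\theta\|_4$ and $\|g\|_2$ are bounded in time.

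**Lemma 4.2.** *System (4.2) has a unique solution in the class (4.1). It satisfies*

$$
\int_0^T\langle L_1(w,\phi),q\rangle\,dt+(L_2(w,\phi),\zeta)_Q=-j(w,\phi)\qquad\forall\,(w,\phi)\in X.\tag{4.4}
$$

*Proof.* Take

$$
\mathcal V=D(A)\times H_0^1,\qquad\mathcal H=V\times L^2,\qquad\mathcal V'=H\times H^{-1}.
$$

The duality is $\langle(F,G),(r,\sigma)\rangle=(F,Ar)+\langle G,\sigma\rangle$. It extends the product $(\nabla F,\nabla r)+(G,\sigma)$ of $\mathcal H$.

For $q\in D(A)$ write $-\Delta q=Aq+\nabla\pi$, with $\int_\Omega\pi=0$. The map $q\mapsto\pi$ is linear and bounded from $D(A)$ into $H^1$. Therefore $K(q,\zeta)=(\nabla q,\pi,\zeta)$ is compact from $\mathcal V$ into $L^4$. Since $P\nabla(\nu(\theta)\pi)=0$,

$$
-P\operatorname{div}(\nu(\theta)\nabla q)=P[\nu(\theta)Aq]-P\big[\nu'(\theta)(\pi\nabla\theta+\nabla\theta\cdot\nabla q)\big].
$$

Thus the spatial operator in (4.2) is $\mathcal B_0+\mathcal B_1$, where $\mathcal B_0(q,\zeta)=(P[\nu(\theta)Aq],-k\Delta\zeta)$ and $\mathcal B_1(q,\zeta)=(F,G)$, with

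$$
\begin{aligned}
F&=P\big[-\nu'(\theta)(\pi\nabla\theta+\nabla\theta\cdot\nabla q)-u\cdot\nabla q+(\nabla u)^{\mathsf T}q+\zeta\nabla\theta\big],\\
G&=-\operatorname{div}(\zeta u)+\nu'(\theta)\nabla u:\nabla q-\alpha g\cdot q .
\end{aligned}
$$

The operator $\mathcal B_0$ is uniformly bounded, and

$$
\langle\mathcal B_0(q,\zeta),(q,\zeta)\rangle\ge\nu_0\|Aq\|_2^2+k\|\nabla\zeta\|_2^2.
$$

Hölder's inequality, together with $\|q\|_\infty\le C\|\nabla q\|_4$ and $L^{4/3}\subset H^{-1}$, gives

$$
\begin{aligned}
\|F\|_2&\le C\big(\|\nabla\theta\|_4+\|u\|_4+\|\nabla u\|_2\big)\big(\|\nabla q\|_4+\|\pi\|_4+\|\zeta\|_4\big),\\
\|G\|_{H^{-1}}&\le C\big(\|u\|_4+\|\nabla u\|_2+\|g\|_2\big)\big(\|\nabla q\|_4+\|\zeta\|_4\big).
\end{aligned}
$$

Both right-hand sides are at most $C\|K(q,\zeta)\|_4$. Propositions 2.2 and 2.1 now give existence and uniqueness.

To obtain (4.4), test the two equations in (4.2) with $w$ and $\phi$, add, and integrate by parts in space and time, using (2.1). No terms remain at $t=0$ or $t=T$, because $(w,\phi)(0)=0$ and $(q,\zeta)(T)=0$. □

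**Lemma 4.3.** *Let $(\bar u,\bar\theta)$ be a state for $\bar v$. Put $w=\bar u-u$, $\phi=\bar\theta-\theta$ and $z=\bar v-v$. Then*

$$
\|w\|_{L^\infty(L^2)}+\|\nabla w\|_Q+\|\phi\|_{L^\infty(L^4)}\le C\|z\|_Q.\tag{4.5}
$$

*Proof.* The pair $(w,\phi)$ belongs to $X$ and satisfies

$$
w_t-\operatorname{div}\big(\nu(\bar\theta)\nabla w+(\nu(\bar\theta)-\nu(\theta))\nabla u\big)+\bar u\cdot\nabla w+w\cdot\nabla u-\alpha\phi g=0\quad\text{in }V',\tag{4.6}
$$

$$
\phi_t-k\Delta\phi+\bar u\cdot\nabla\phi+w\cdot\nabla\theta=z.\tag{4.7}
$$

Multiply (4.7) by $\phi^3$, which is legitimate since $\phi\in Z\subset L^\infty(Q)$. The transport term is $\frac14(\bar u,\nabla\phi^4)=0$, so

$$
\begin{aligned}
\frac14\frac d{dt}\|\phi\|_4^4+\frac{3k}4\|\nabla(\phi^2)\|_2^2
&\le\|z-w\cdot\nabla\theta\|_2\,\|\phi\|_4\,\|\phi^2\|_4\\
&\le C\big(\|z\|_2+\|\nabla w\|_2\big)\|\phi\|_4\,\|\nabla(\phi^2)\|_2 .
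\end{aligned}
$$

By Young's inequality, $\frac d{dt}\|\phi\|_4^4\le C(\|z\|_2^2+\|\nabla w\|_2^2)\|\phi\|_4^2$. Integrate, take the supremum over $[0,t]$, and cancel a factor $\sup_{[0,t]}\|\phi\|_4^2$. This gives

$$
\|\phi(t)\|_4^2\le C\Big(\|z\|_Q^2+\int_0^t\|\nabla w\|_2^2\Big).\tag{4.8}
$$

Next, test (4.6) with $w$. The term with $\bar u$ vanishes again, and $|\nu(\bar\theta)-\nu(\theta)|\le C|\phi|$. Hence

$$
\begin{aligned}
\frac12\frac d{dt}\|w\|_2^2+\nu_0\|\nabla w\|_2^2
&\le C\|\phi\|_4\|\nabla u\|_4\|\nabla w\|_2+\|w\|_4\|\nabla u\|_4\|w\|_2+\alpha\|\phi\|_4\|g\|_2\|w\|_4\\
&\le C\big(1+\|\nabla u\|_4\big)\big(\|w\|_2+\|\phi\|_4\big)\|\nabla w\|_2 .
\end{aligned}
$$

Let $E(t)=\|w(t)\|_2^2+\nu_0\int_0^t\|\nabla w\|_2^2$. By Young's inequality and (4.8),

$$
E'\le C\big(1+\|\nabla u\|_4^2\big)\big(E+\|z\|_Q^2\big),\qquad E(0)=0.
$$

The coefficient is integrable because $u\in L^2(H^2)$. Gronwall's lemma gives $E\le C\|z\|_Q^2$, and (4.8) completes the proof. □

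**Lemma 4.4.** *With the notation of Lemmas 4.2 and 4.3,*

$$
\big|J(\bar u,\bar\theta,\bar v)-J(u,\theta,v)-(-\zeta+\mu v,z)_Q\big|\le C\|z\|_Q^2.\tag{4.9}
$$

*Proof.* Equations (4.6) and (4.7) can be written as

$$
L_1(w,\phi)=\operatorname{div}\Sigma-w\cdot\nabla w,\qquad L_2(w,\phi)=z-w\cdot\nabla\phi,
$$

where

$$
\Sigma=\big(\nu(\bar\theta)-\nu(\theta)\big)\nabla w+\big(\nu(\bar\theta)-\nu(\theta)-\nu'(\theta)\phi\big)\nabla u .
$$

Inserting this in (4.4) and using (2.1), we get $j(w,\phi)=-(\zeta,z)_Q+R$, with

$$
R=(\Sigma,\nabla q)_Q+(w\cdot\nabla w,q)_Q-(\phi w,\nabla\zeta)_Q.
$$

Since $J$ is quadratic, its increment is exactly

$$
(-\zeta+\mu v,z)_Q+R+\frac{\alpha_1}2\|w\chi_{\omega_u}\|_Q^2+\frac{\alpha_2}2\|\phi\chi_{\omega_\theta}\|_Q^2+\frac\mu2\|z\|_Q^2.\tag{4.10}
$$

By (H3), $|\Sigma|\le C(|\phi||\nabla w|+|\phi|^2|\nabla u|)$. Hölder's inequality then yields

$$
\begin{aligned}
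|R|\le{}&C\Big(\|\phi\|_{L^\infty(L^4)}\|\nabla w\|_Q+\|\phi\|_{L^\infty(L^4)}^2\|\nabla u\|_{L^2(L^4)}\Big)\|\nabla q\|_{L^2(L^4)}\\
&+\|w\|_{L^2(L^4)}\|\nabla w\|_Q\|q\|_{L^\infty(L^4)}+\|\phi\|_{L^\infty(L^4)}\|w\|_{L^2(L^4)}\|\nabla\zeta\|_Q .
\end{aligned}
$$

The norms of $q$ and $\zeta$ are finite by (4.1). Each term has two factors bounded by (4.5), so $|R|\le C\|z\|_Q^2$. By (4.5), the last three terms of (4.10) obey the same bound. □

### 4.1. Proof of Theorem 4.1.

System (1.1) holds by the definition of (3.1). Lemma 4.2 provides $(q,\zeta)$, and (4.4) shows that it is a solution by transposition.

Let $\bar v\in\mathcal U_\Theta$ and $0<\varepsilon\le1$. By (H5), the control $v+\varepsilon(\bar v-v)$ is admissible and has a state in $W_u\times\Theta$. Optimality and (4.9) give

$$
0\le\varepsilon\,(-\zeta+\mu v,\bar v-v)_Q+C\varepsilon^2\|\bar v-v\|_Q^2 .
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. This proves (4.3) for $\bar v\in\mathcal U_\Theta$, and by density for all $\bar v\in\mathcal U$. □

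## 5. Extensions and Remarks.

Section 4 uses neither the smallness of the data nor the particular form of $\mathcal U$. The theorem therefore holds for any convex set of controls in $L^2(Q)$ that satisfies (H5), including sets of controls supported in a subdomain.

The solution by transposition is unique, because $(L_1,L_2)$ maps $X$ onto $L^2(V')\times L^2(Q)$. To see this, reverse time and apply Propositions 2.1 and 2.2 with

$$
\mathcal V=V\times(H^2\cap H_0^1),\qquad\mathcal H=H\times H_0^1,\qquad\mathcal V'=V'\times L^2.
$$

The part $(-\operatorname{div}(\nu(\theta)\nabla w),-k\Delta\phi)$ is coercive. The other spatial terms are bounded in $\mathcal V'$ by $C(\|w\|_4+\|\nabla\phi\|_4)$.

We now explain why (H5) was weakened. For $\Theta=W_\theta$, the equality $\mathcal U_\Theta=\mathcal U$, which [3] takes from its Proposition 2.3, cannot hold. Indeed, for a state with $\theta\in W_\theta$, both $\theta_t$ and $u\cdot\nabla\theta$ vanish on $\partial\Omega$, so $f+v=-k\Delta\theta$ there. By interpolation [7],

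$$
\theta\in L^2(H^3)\cap H^1(0,T;H^1)\subset H^{1/8}(0,T;H^{11/4}).
$$

Hence the trace of $f+v$ lies in $H^{1/8}(0,T;L^2(\partial\Omega))$. This cannot be true for both $v=0$ and $v=a(t)$, where $a$ is a small bounded function outside $H^{1/8}(0,T)$.

The weaker hypothesis does hold for small data, in the original spaces as well as the larger ones. Thus, for small $\delta$, Theorem 4.1 needs no assumption on the existence of comparison states.

**Proposition 5.1.** *Assume (H1)–(H4). There is $\delta_0>0$, depending only on $\Omega,T,k,\alpha,\nu,g$, such that (H6)–(H9) with $0<\delta\le\delta_0$ imply (H5), both for $\Theta=Z$ and for $\Theta=W_\theta$. Moreover, $\mathcal U_Z=\mathcal U$.*

*Proof.* Let $B=-k\Delta$ with Dirichlet conditions, and put

$$
SF(t)=\int_0^te^{-(t-s)B}F(s)\,ds,\qquad W_c^0=L^\infty(L^2)\cap L^2(H_0^1).
$$

We use three standard constant coefficient estimates, which follow from the spectral theorem and elliptic regularity.

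- $S:L^\infty(L^2)\to Z$ is bounded. This is $L^2$ maximal regularity combined with $\|e^{-tB}\xi\|_{W^{1,4}}\le Ct^{-7/8}\|\xi\|_2$.
- $S:W_c^0\to W_\theta$ is bounded, and $\|e^{-tB}\xi\|_{W_\theta}\le C\|\xi\|_{H^2}$ for $\xi\in D(B)$. This is maximal regularity in $H_0^1=D(B^{1/2})$.
- The solution of $u_t+\nu(0)Au=PF$, $u(0)=u_0$, satisfies $\|u\|_{W_u}\le C(\|u_0\|_V+\|F\|_Q)$.

*Step 1: the case $\Theta=Z$.* For $v\in\mathcal U$, define a map $(u,\theta)\mapsto(\tilde u,\tilde\theta)$ on $W_u\times Z$ by

$$
\begin{aligned}
&\tilde\theta=e^{-tB}\theta_0+S(f+v-u\cdot\nabla\theta),\qquad\tilde u(0)=u_0,\\
&\tilde u_t+\nu(0)A\tilde u=P\big[h+\alpha\tilde\theta g-u\cdot\nabla u+(\nu(\theta)-\nu(0))\Delta u+\nu'(\theta)\nabla\theta\cdot\nabla u\big].
\end{aligned}
$$

Consider the ball of radius $\rho\le1$ about the origin. By Hölder's inequality and (H3), the nonlinear terms are Lipschitz there with constant $C\rho$. Here $u\cdot\nabla\theta$ is measured in $L^\infty(L^2)$ and the other three in $L^2(Q)$.

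So, for some $C_1$, the map has Lipschitz constant at most $C_1\rho$ and sends the origin to a point of norm at most $C_1\delta$. For $\rho=2C_1\delta$ and small $\delta$, it is a contraction of the ball. Its fixed point is a state with $\|u\|_{W_u}\le2C_1\delta$. Thus $\mathcal U_Z=\mathcal U$.

*Step 2: description of $\mathcal U_{W_\theta}$.* Let $\mathcal G=\{F\in W_c:SF\in W_\theta\}$, a linear space. Every state satisfies

$$
\theta+S(u\cdot\nabla\theta)=e^{-tB}\theta_0+S(f+v).\tag{5.1}
$$

For $\phi\in W_\theta$, the product $u\cdot\nabla\phi$ has zero trace, and $\|u\cdot\nabla\phi\|_{H^1}\le C\|u\|_{H^2}\|\phi\|_{H^2}$. Hence $\phi\mapsto S(u\cdot\nabla\phi)$ has norm at most $C\|u\|_{W_u}$ on $W_\theta$, as well as on $Z$.

If $\theta\in W_\theta$, then (5.1) shows that $f+v\in\mathcal G$. Conversely, let $f+v\in\mathcal G$ and take the state from Step 1. For small $\delta$, a Neumann series solves (5.1) uniquely in each of $W_\theta$ and $Z$, so $\theta\in W_\theta$. Therefore

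$$
\mathcal U_{W_\theta}=\mathcal U\cap(\mathcal G-f),
$$

which is convex. Since $\mathcal U$ is a ball of $W_c$, it remains to show that $\mathcal G$ is dense in $W_c$.

*Step 3: density.* The space $\mathcal G$ contains $W_c^0$. It also contains $C^1([0,T];H^1)$, since for such $F$

$$
SF=B^{-1}F-e^{-tB}B^{-1}F(0)-S(B^{-1}F_t)\in W_\theta .
$$

Let $F\in W_c\setminus\mathcal G$. Mollification in time gives $F_n\in C^1([0,T];H^1)$ such that $e_n=F_n-F$ is bounded in $L^\infty(L^2)$ and $0<\kappa_n:=\|e_n\|_{L^2(H^1)}\to0$.

Put $d=\operatorname{dist}(\cdot,\partial\Omega)$. For $\xi\in H^1$ and $\lambda>0$,

$$
\int_{\{d<\lambda\}}\xi^2\le C\lambda\|\xi\|_2\|\xi\|_{H^1}.\tag{5.2}
$$

For small $\lambda$, this follows from the $W^{1,1}$ trace inequality applied to $\xi^2$ on the level sets of $d$. For the remaining $\lambda$ it is trivial. Define

$$
s_n(t)=e_n(t)\Big(1-\frac d{\lambda_n(t)}\Big)_+,\qquad\lambda_n(t)=\frac{\kappa_n}{\|e_n(t)\|_{H^1}},
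$$

with $s_n(t)=0$ when $e_n(t)=0$. By (5.2),

$$
\|s_n(t)\|_2^2\le C\kappa_n,\qquad\|\nabla s_n(t)\|_2^2\le C(1+\kappa_n^{-1})\|e_n(t)\|_{H^1}^2 .
$$

Thus $\|s_n\|_{W_c}^2\le C(\kappa_n+\kappa_n^2)\to0$. Since $s_n-e_n\in W_c^0$, the functions $F+s_n=F_n+(s_n-e_n)$ belong to $\mathcal G$, and they converge to $F$ in $W_c$. □

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, arXiv:1503.07086, 2015.

[2] G. Bärwolff, M. Hinze, Analysis of optimal boundary control of the Boussinesq approximation, Hamburger Beiträge zur Angewandten Mathematik 2007-17, 2007.

[3] J.L. Boldrini, E. Fernández-Cara, M.A. Rojas-Medar, A mathematical analysis of an optimal control problem for a generalized Boussinesq model for viscous incompressible flows, Research Report 2005-53, IMECC-UNICAMP, 2005.

[4] J.L. Boldrini, E. Fernández-Cara, M.A. Rojas-Medar, An optimal control problem for a generalized Boussinesq model: the time dependent case, Rev. Mat. Complut. 20, pp. 339–366, 2007.

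[5] K. Ito, K. Kunisch, G.H. Peichl, Variational approach to shape derivatives, ESAIM Control Optim. Calc. Var. 14, pp. 517–539, 2008.

[6] N. Jork, J.S.H. Simon, Analysis of unregularized optimal control problems constrained by the Boussinesq system, arXiv:2402.06873, 2024.

[7] J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vols. I and II, Springer, 1972.

[8] S.A. Lorca, J.L. Boldrini, The initial value problem for a generalized Boussinesq model, Nonlinear Analysis 36, pp. 457–480, 1999.

[9] L.I. Rozonoer, L.S. Pontryagin's maximum principle in the theory of optimal systems I, Automation and Remote Control 20, 1959.

[10] J. Serrin, The initial value problem for the Navier–Stokes equations, in Nonlinear Problems, University of Wisconsin Press, pp. 69–98, 1963.

[11] K. Sturm, First-order differentiability properties of a class of equality constrained optimal value functions with applications, arXiv:2001.04340, 2020.

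[12] R. Temam, Navier–Stokes Equations: Theory and Numerical Analysis, North-Holland, 1977.
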